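\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\prv}{Pr_{ver}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\so}{\mathfrak{so}(n)}
\newcommand{\pdef}{\mathcal{S}_+(n,n)}
\newcommand{\CB}{\mathcal{C}_B}

\title{The number of Brownian motions needed for the mean curvature drift on positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

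\begin{document}
\maketitle

\begin{abstract}
Huang showed that if $X$ is the vertical part of Brownian motion for the submersion $GL(n)\to GL(n)/O(n)$, then $XX^*$ follows a deterministic (reversed, scaled) mean curvature flow. That construction puts noise in $n(n-1)/2$ directions. We ask how few Brownian motions a driftless It\^o equation on $GL(n)$, $n\geq3$, needs in order to produce the same flow from every initial point.

With Borel coefficients the answer is three. With continuous coefficients, more than $2n-2-6\log_2n$ are needed; the obstruction comes from nonimmersion theorems for real projective spaces. We construct smooth coefficients using $2n-3$, which is optimal whenever $n-1$ is a power of two.

If the equation only has to work where $XX^*$ has condition number below $\kappa$, the least number for continuous or smooth coefficients is
\[
n-1+\kappa/2-\sqrt{(n-1)^2+\kappa^2/4}+O(1+\kappa/n).
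\]
For large $n$ it jumps from less than $4n/3$ to $2n-O(\log n)$ exactly at $\kappa=\binom{n-2}{2}$.
\end{abstract}

\tableofcontents

\section{Motivation and overview}

Throughout, $n\geq 3$. Our conventions are collected in \ref{notations}.

Noise tangent to a submanifold pushes a particle in the normal direction, through the second order term of It\^o's formula. Huang \cite{Hua} proposed to base stochastic algorithms on this effect, with the Bures-Wasserstein submersion
\begin{equation}
\pi: GL(n)\to\pdef,\qquad X\mapsto XX^*,
\end{equation}
as the model. Our question is how much noise the effect really requires.

\subsection{Realizations of the mean curvature drift}

For $P=Q\diag(\lambda_1,\dots,\lambda_n)Q^*\in\pdef$ with $Q\in O(n)$, put
\begin{equation}\label{alpha}
\alpha_i=\sum_{j\neq i}\frac1{\lambda_i+\lambda_j},\qquad
\alpha(P)=Q\diag(\alpha_1,\dots,\alpha_n)Q^*,
\end{equation}
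and $J(P)=P^{1/2}\alpha(P)P^{1/2}$. Let $\prv$ be the orthogonal projection onto the tangent spaces of the fibres of $\pi$. It is shown in \cite{Hua} that if $dX=\prv dW$ for a matrix BM $W$, then $P=\pi(X)$ solves
\begin{equation}\label{flow}
\dot P=J(P).
\end{equation}
This ODE describes the reversed, scaled MCF of the fibres.

Here the noise fills all $\binom n2$ vertical directions. The later constructions for isospectral orbits \cite{HIM} and for general isometric actions \cite{MSV} also project BM onto the whole tangent space of the orbit, and the stochastic representation of MCF in \cite{ST} is likewise built from projections. Replacing BM by another diffusion is mentioned as a possibility in \cite[\S4.1]{Hua}. We know of no earlier bound, other than $\binom n2$, on the number of BMs needed for \eqref{flow}.

Consider then any driftless equation
\begin{equation}\label{SDE}
dX=\sum_{a=1}^m\sigma_a(X)\,dW^a,
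\end{equation}
with independent real BMs $W^a$. It\^o's formula reads
\begin{equation}\label{ito}
d(XX^*)=\sum_a(\sigma_aX^*+X\sigma_a^*)\,dW^a+\sum_a\sigma_a\sigma_a^*\,dt.
\end{equation}
For $1<\kappa\leq\infty$ let
\[
\Omega_\kappa=\{P\in\pdef \mid \lambda_{\max}(P)<\kappa\lambda_{\min}(P)\}.
\]
This set is forward invariant under \eqref{flow} (see \ref{reduction section}), and $\Omega_\infty=\pdef$.

\begin{definition}
An \emph{$m$-noise realization over $\Omega_\kappa$} is a tuple of Borel maps $\sigma_1,\dots,\sigma_m:\pi^{-1}(\Omega_\kappa)\to\R^{n\times n}$ such that, at every point $X$,
\begin{equation}\label{realization}
\sigma_aX^*+X\sigma_a^*=0\ \text{ for all }a,\qquad \sum_a\sigma_a\sigma_a^*=J(XX^*).
\end{equation}
We write $m(n,\kappa)$ for the least $m$ for which a \emph{continuous} realization exists.
\end{definition}

By \eqref{ito}, these conditions make every solution of \eqref{SDE} project to \eqref{flow}. For continuous coefficients they are also necessary. Indeed, if some local solution from each initial point projects to \eqref{flow}, compare quadratic variations and drifts in \eqref{ito} and let $t\downarrow0$. No symmetry is required of the $\sigma_a$.

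Without continuity, very little noise is needed.

\begin{proposition}\label{three}
There is a Borel $3$-noise realization over $\pdef$ for which \eqref{SDE} has a unique global strong solution from each initial point. There is no $2$-noise realization over $\pdef$.
\end{proposition}

Continuity changes the answer, although $\Omega_\kappa$ is convex and so has no topology of its own. This is our first main result. It applies in particular to $\kappa=\infty$.

\begin{theorem}\label{main global}
Let $\kappa\in(1,\infty]$ satisfy $\kappa>\binom{n-2}2$.
\begin{enumerate}
\item If $n\neq4,8$, then $\RP^{n-1}$ immerses in $\R^{m(n,\kappa)}$. For all $n\geq3$,
\[
m(n,\kappa)\geq 2^{\lceil\log_2n\rceil}-1\qquad\text{and}\qquad m(n,\kappa)>2n-2-6\log_2n.
\]
\item There is a smooth realization over all of $\pdef$ with $2n-3$ noises. If $n$ is even there is one with $2n-5$.
\item $m(n,\kappa)=2^{\lceil\log_2n\rceil}-1$ if $n\leq10$, and also if $n=2^j+1$ or $n=2^j+2$ for some $j\geq1$.
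\end{enumerate}
\end{theorem}

For example, when $n=33$ the vertical BM uses $528$ directions, a smooth equation can use $63$, and no continuous equation can use $62$.

The saving carries over to the control system of \cite{Hua}, where a control $R\in\pdef$ selects the drift $J^R(P)=R^{-1/2}J(R^{1/2}PR^{1/2})R^{-1/2}$.

\begin{corollary}\label{control}
There are $2n-3$ fields $\sigma_a^R(X)$, smooth in $(X,R)\in GL(n)\times\pdef$, that satisfy \eqref{realization} with $J^R$ in place of $J$. If $n-1$ is a power of two, fewer continuous fields on $GL(n)$ cannot do this for even one value of $R$.
\end{corollary}

\subsection{Dependence on the condition number}

For well conditioned matrices, a number of BMs independent of $n$ is enough. Define
\begin{equation}\label{phi}
\varphi(n,\kappa)=n-1+\frac\kappa2-\sqrt{(n-1)^2+\frac{\kappa^2}4}.
\end{equation}

\begin{theorem}\label{main kappa}
Let $1<\kappa<\infty$.
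\begin{enumerate}
\item $\displaystyle \varphi(n,\kappa)<m(n,\kappa)\leq\varphi(n,\kappa)+34+\frac{14\kappa}{n-1}$.
\item If $\kappa\leq\binom{n-2}2$, then $m(n,\kappa)<4n/3$.
\end{enumerate}
Both upper bounds hold with smooth realizations.
\end{theorem}

Since
\[
\frac{(n-1)\kappa}{2(n-1)+\kappa}\leq\varphi(n,\kappa)\leq\min\{n-1,\kappa/2\},
\]
the two theorems show that $m(n,\kappa)$ is always within absolute constant factors of $\min\{n,\kappa\}$. More precisely:
\begin{itemize}
\item For fixed $\kappa$ and all large $n$, it is within an absolute constant of $\kappa/2$.
\item If $n,\kappa\to\infty$ with $\kappa=o(n^2)$, it is asymptotic to $\varphi(n,\kappa)$.
\item As $\kappa$ passes $\binom{n-2}2$, it jumps by at least $2n/3-O(\log n)$.
\end{itemize}
We have not optimized the constants $34$ and $14$. Two gaps remain. One is the logarithmic term in Theorem \ref{main global}. The other is the range of $\kappa$ of order $n^2$ below the threshold, where we only locate $m(n,\kappa)$ between $n-O(1)$ and $4n/3$.

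Both theorems come down to writing $\alpha(P)=\sum_aA_aA_a^*$ with skew-symmetric $A_a$ depending continuously on $P$. For the lower bounds we restrict to matrices $P$ with two distinct eigenvalues, which form Grassmannians inside $\Omega_\kappa$. We then use known results on nonsingular maps and immersions \cite{Hopf,AGJ,Dav,FTY}. That continuous rules can be obstructed where discontinuous ones exist is familiar from feedback stabilization \cite{Bro} and motion planning \cite{FTY}.

For the upper bounds we fix one tuple $(B_a)$ and solve for $g\in GL(n)$ with $A_a=gB_ag^*$. This is a real, skew-symmetric form of operator scaling. Solvability for a single target, in terms of zero blocks, was characterized for complex two-sided scalings by Gurvits \cite{Gur} and, with general marginals, by Franks \cite{Fra}. We need a solution that is smooth in the target, including where eigenvalues collide, and we prove this in Proposition \ref{scaling}.

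\subsection{Notations and abbreviations}\label{notations}

\begin{itemize}
\item Matrices are real, $A^*$ is the transpose, and $E_{ij}$ are the matrix units. The Frobenius norm of a matrix, or of a tuple of matrices, is $|\cdot|$.
\item $\pdef$ and $\so$ consist of the positive definite and the skew-symmetric $n\times n$ matrices.
\item For $A=(A_1,\dots,A_m)\in\so^m$ and $g\in GL(n)$,
\[
\mu(A)=\sum_aA_aA_a^*=\sum_aA_a^*A_a,\qquad g\cdot A=(gA_1g^*,\dots,gA_mg^*).
\]
\item $\Pi_U$ is the orthogonal projection onto a subspace $U\subset\R^n$, and $\tr_UC=\tr(\Pi_UC)$. A set of indices is identified with the coordinate subspace it spans.
\item We abbreviate Brownian motion to \textit{BM} and mean curvature flow to \textit{MCF}. All stochastic differentials are It\^o differentials.
\end{itemize}

\section{Preliminaries}

We first remove the probability from the problem, and then record the topological results we use.

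\subsection{From SDE to sums of squares}\label{reduction section}

The map $\alpha$ is smooth, because
\[
\alpha(P)=\int_0^\infty\left(\tr(e^{-sP})\,e^{-sP}-e^{-2sP}\right)ds.
\]
The flow \eqref{flow} keeps the eigenvectors fixed and moves the eigenvalues by $\dot\lambda_i=\lambda_i\alpha_i\in(0,n-1)$, so it exists for all $t\geq0$. The difference $\alpha_i-\alpha_j$ has the sign of $\lambda_j-\lambda_i$. Hence $(\log\lambda_i-\log\lambda_j)^2$ is nonincreasing, and $\Omega_\kappa$ is forward invariant.

\begin{lemma}\label{reduction}
A Borel, continuous or smooth $m$-noise realization over $\Omega_\kappa$ exists if and only if there is a map $A:\Omega_\kappa\to\so^m$ of the same regularity with
\begin{equation}\label{sos}
\mu(A(P))=\alpha(P).
\end{equation}
Given such an $A$, one may take
\begin{equation}\label{sigma}
\sigma_a(X)=P^{1/2}A_a(P)P^{-1/2}X,\qquad P=XX^*.
\end{equation}
These fields are equivariant under right multiplication by $O(n)$, and with them \eqref{SDE} has a pathwise unique global strong solution from each point of $\pi^{-1}(\Omega_\kappa)$.
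\end{lemma}

\begin{proof}
Given a realization, set $A_a(P)=P^{-1/2}\sigma_a(P^{1/2})$. At $X=P^{1/2}$, the conditions \eqref{realization} say that each $A_a$ is skew-symmetric and that \eqref{sos} holds.

Conversely, given $A$, put $S_a(P)=P^{1/2}A_a(P)P^{-1/2}$. Then
\begin{equation}\label{S identities}
S_aP+PS_a^*=0,\qquad\sum_aS_aPS_a^*=J(P),
\end{equation}
which is \eqref{realization} for the fields \eqref{sigma}. Equivariance is clear.

Let $P_t$ solve \eqref{flow} from $X_0X_0^*$. The functions $t\mapsto S_a(P_t)$ are deterministic and Borel, and they are locally bounded since $|A|^2=\tr\alpha$. So the linear equation $dX=\sum_aS_a(P_t)X\,dW^a$ has a unique global strong solution. The process $Y=XX^*$ satisfies another linear equation,
\[
dY=\sum_a(S_aY+YS_a^*)\,dW^a+\sum_aS_aYS_a^*\,dt,\qquad S_a=S_a(P_t).
\]
By \eqref{S identities}, $P_t$ satisfies it too. Thus $Y_t=P_t$, and $X$ solves \eqref{SDE}. Any other solution of \eqref{SDE} projects to $P_t$ by \eqref{ito}, and hence solves the same linear equation as $X$.
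\end{proof}

\subsection{Nonsingular maps and Grassmannians}

\begin{definition}[cf.\ \cite{FTY}]
A continuous map $F:\R^n\times\R^n\to\R^{m+1}$ is \emph{nonsingular} if $F(sx,ty)=stF(x,y)$ for all real $s,t$, and $F(x,y)\neq0$ whenever $x\neq0$ and $y\neq0$. It need not be bilinear.
\end{definition}

\begin{theorem}[{\cite[Theorems 6 and 12]{FTY}}, after \cite{Hopf,AGJ}]\label{nonsingular thm}
Suppose there is a nonsingular map $\R^n\times\R^n\to\R^{m+1}$. Then $m+1\geq2^{\lceil\log_2n\rceil}$. If moreover $n\neq2,4,8$, then $\RP^{n-1}$ immerses in $\R^m$.
\end{theorem}

\begin{theorem}[Davis \cite{Dav}]\label{davis}
Let $q\geq1$ have $\nu(q)$ ones in its binary expansion. Then $\RP^{2(q+\nu(q)-1)}$ does not immerse in $\R^{4q-2\nu(q)}$.
\end{theorem}

We also need a standard fact about tautological bundles.

\begin{lemma}\label{grassmann}
Let $r,m\geq1$, and let $\gamma$ be the tautological bundle over the Grassmannian of $r$-planes in $\R^{r+m}$. Every continuous section of $\gamma^{\oplus m}$ has a zero.
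\end{lemma}

\begin{proof}
The rank of $\gamma^{\oplus m}$ and the dimension of the base both equal $rm$. The section $Z\mapsto(\Pi_Ze_1,\dots,\Pi_Ze_m)$ vanishes only at $Z_0=\langle e_1,\dots,e_m\rangle^\perp$. If $Z$ is the graph of $T:Z_0\to Z_0^\perp$, then $\Pi_Ze_a=T^*e_a+O(|T|^2)$, so this zero is nondegenerate. The mod $2$ Euler number of the bundle is therefore $1$.
\end{proof}

Finally, we use Ehresmann's theorem \cite{Ehr}: a proper surjective submersion is a smooth fibre bundle. Over a convex open set such a bundle is trivial, and so it has a smooth section.

\section{Obstructions to continuous noise}

\subsection{Comparing partial traces}

The obstructions and the constructions both rest on the next two lemmas.

\begin{lemma}\label{trace}
Let $A\in\so^m$, and let $U,D$ be subspaces with $A_aU\subset D$ for all $a$. Then $\tr_U\mu(A)\leq\tr_D\mu(A)$.
\end{lemma}

\begin{proof}
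We have
\[
\tr_U\mu(A)=\sum_a|A_a\Pi_U|^2=\sum_a|\Pi_DA_a\Pi_U|^2\leq\sum_a|\Pi_DA_a|^2=\tr_D\mu(A).\qedhere
\]
\end{proof}

A \textit{type} is a triple of integers $(u,r,d)$ with $u\geq1$, $r,d\geq0$ and $u+r+d=n$. For $k>1$ put
\begin{equation}\label{Delta}
\Delta_k(u,r,d)=\binom u2+r\left(\frac u2-\frac d{k+1}\right)-\frac1k\binom d2.
\end{equation}

\begin{lemma}\label{two level}
Let $(u,r,d)$ be a type and $k>1$. Partition $\{1,\dots,n\}$ into sets $U,Z,D$ of sizes $u,r,d$, and let $\delta(\lambda)=\sum_{i\in U}\alpha_i-\sum_{i\in D}\alpha_i$.
\begin{enumerate}
\item If $\lambda_i=1$ on $U\cup Z$ and $\lambda_i=k$ on $D$, then $\delta(\lambda)=\Delta_k(u,r,d)$.
\item If $\Delta_k(u,r,d)<0$, then $\delta(\lambda)<0$ for every $\lambda\in[1,k]^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\delta$, the terms $1/(\lambda_i+\lambda_j)$ with $i\in U$ and $j\in D$ cancel. In the other terms use $\lambda_i\geq1$ on $U$ and $\lambda_i\leq k$ on $D$. This gives
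\begin{equation}\label{delta bound}
\delta(\lambda)\leq\binom u2-\frac1k\binom d2+\sum_{l\in Z}\left(\frac u{1+\lambda_l}-\frac d{k+\lambda_l}\right).
\end{equation}
Equality holds for the $\lambda$ in (1), which proves (1).

Let $\rho=(k+1)/2$. Since $(k+\lambda_l)/(1+\lambda_l)\leq\rho$, the $l$-th summand is at most $(\rho u-d)/(k+\lambda_l)$. If $d\leq\rho u$, this is at most $(\rho u-d)/(k+1)$, and so $\delta(\lambda)\leq\Delta_k(u,r,d)<0$. If $d>\rho u$, every summand is negative, and
\[
d(d-1)>\rho u(\rho u-1)\geq\rho^2u(u-1)\geq ku(u-1).
\]
So the right side of \eqref{delta bound} is negative in this case too.
\end{proof}

\subsection{Planes and immersions of projective space}

\begin{proof}[Proof of Theorem \ref{main global} (1)]
Let $m=m(n,\kappa)$, and let $A:\Omega_\kappa\to\so^m$ be a continuous solution of \eqref{sos}. Fix $k\in(1,\kappa)$ with $k>\binom{n-2}2$. To a plane $U\subset\R^n$ attach the matrix
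\[
P_U=\Pi_U+k\Pi_{U^\perp}\in\Omega_\kappa.
\]
By Lemma \ref{two level} (1),
\[
\tr_U\alpha(P_U)-\tr_{U^\perp}\alpha(P_U)=\Delta_k(2,0,n-2)=1-\frac1k\binom{n-2}2>0.
\]
By Lemma \ref{trace}, some $A_a(P_U)$ does not map $U$ into $U^\perp$. As it is skew-symmetric, $x^*A_a(P_U)y\neq0$ for every basis $x,y$ of $U$.

For linearly independent $x,y$ spanning $U$, define
\[
F(x,y)=\big(x^*y,\ x^*A_1(P_U)y,\ \dots,\ x^*A_m(P_U)y\big).
\]
For dependent $x,y$, define $F(x,y)=(x^*y,0,\dots,0)$. Skew-symmetry gives
\[
|x^*A_a(P_U)y|\leq|A(P_U)|\,\big(|x|^2|y|^2-(x^*y)^2\big)^{1/2},
\]
and $|A(P_U)|^2=\tr\alpha(P_U)$ does not depend on $U$. Thus $F$ is continuous everywhere. It satisfies $F(sx,ty)=stF(x,y)$. It is nonzero on independent pairs by the previous paragraph, and its first coordinate is nonzero on dependent pairs of nonzero vectors. So $F$ is nonsingular, and Theorem \ref{nonsingular thm} gives the immersion and the first inequality.

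For the second inequality put $L=\log_2n$. We may assume $2n-2-6L>0$, which excludes $n=4,8$. Let $q=\lfloor(n+1)/2-L\rfloor$. Then $1\leq q\leq n/2$, so $\nu(q)\leq\log_2q+1\leq L$ and
\[
2(q+\nu(q)-1)\leq n-1.
\]
Restrict the immersion to $\RP^{2(q+\nu(q)-1)}$. Theorem \ref{davis} gives
\[
m>4q-2\nu(q)>4\left(\frac{n-1}2-L\right)-2L=2n-2-6L.\qedhere
\]
\end{proof}

\subsection{Bounded condition number}

From now on let $N=n-1$ and
\begin{equation}\label{h}
h(x)=2x+\frac{x^2}{N-x},\qquad 0\leq x<N.
\end{equation}
This function increases strictly from $0$ to $\infty$. Solving the quadratic equation $h(x)=\kappa$ shows that $\varphi(n,\kappa)=h^{-1}(\kappa)$.

\begin{proof}[Proof of the lower bound in Theorem \ref{main kappa} (1)]
Let $A:\Omega_\kappa\to\so^m$ be a continuous solution of \eqref{sos}; necessarily $m\geq1$. Since $\varphi<N$, we may assume $r:=N-m\geq1$. Fix $k\in(1,\kappa)$ and the line $U=\R e_n$. For an $r$-plane $Z\subset U^\perp$, put
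\[
D=(U\oplus Z)^\perp,\qquad P_Z=I+(k-1)\Pi_D\in\Omega_\kappa.
\]
By Lemma \ref{grassmann}, the section $Z\mapsto(\Pi_ZA_a(P_Z)e_n)_{a\leq m}$ vanishes at some $Z$. There, each $A_a(P_Z)e_n$ is orthogonal to $Z$, and also to $e_n$ by skew-symmetry. Hence $A_a(P_Z)U\subset D$ for all $a$.

Lemmas \ref{trace} and \ref{two level} (1) now give $\Delta_k(1,r,m)\leq0$. Let $k\uparrow\kappa$ and multiply by $2\kappa/r$ to obtain
\[
\kappa\leq\frac{2m\kappa}{\kappa+1}+\frac{m(m-1)}{N-m}<h(m).
\]
Therefore $m>\varphi(n,\kappa)$.
\end{proof}

\subsection{An example without continuity: three Brownian motions}

We read $(\alpha_i)$ as the degree sequence of a weighted graph, as in \cite{HW}, and replace the complete graph by a union of three matchings.

\begin{proof}[Proof of Proposition \ref{three}]
Let $\lambda_1\leq\dots\leq\lambda_n$, so that $\alpha_1\geq\dots\geq\alpha_n$. We have
\[
\alpha_2+\alpha_3-\alpha_1=\frac2{\lambda_2+\lambda_3}+\sum_{j\geq4}\left(\frac1{\lambda_2+\lambda_j}+\frac1{\lambda_3+\lambda_j}-\frac1{\lambda_1+\lambda_j}\right)>0,
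\]
because the first two fractions in each bracket add up to at least $1/\lambda_j$.

For $j\geq4$ let $b_j=\alpha_j-\alpha_{j+1}+\alpha_{j+2}-\cdots\in[0,\alpha_j]$. Give the edge $\{1,4\}$ the weight $b_4$, and for $j\geq5$ give $\{j-1,j\}$ the weight $b_j$. (If $n=3$ there are no such edges, and we put $b_4=0$.) Each vertex $j\geq4$ now has weighted degree $\alpha_j$.

The remaining degrees $(c_1,c_2,c_3)=(\alpha_1-b_4,\alpha_2,\alpha_3)$ satisfy the triangle inequalities, since $0\leq b_4\leq\alpha_3$ and $\alpha_1<\alpha_2+\alpha_3$. They are supplied by the nonnegative weights $(c_i+c_j-c_l)/2$ on the edges $\{i,j\}$, where $\{i,j,l\}=\{1,2,3\}$.

The graph is a triangle with a path attached, so its edges split into three matchings $M_1,M_2,M_3$. Writing $w_{ij}$ for the weights, set
\[
A_a=\sum_{\{i<j\}\in M_a}\sqrt{w_{ij}}\,(E_{ij}-E_{ji}).
\]
Then $\mu(A)=\sum_{i<j} w_{ij}(E_{ii}+E_{jj})=\diag(\alpha_1,\dots,\alpha_n)$. Conjugate by a Borel choice of ordered orthonormal eigenbasis of $P$, and apply Lemma \ref{reduction}.

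Now suppose \eqref{sos} has a solution with $m=2$ at $P=\diag(1,1,1,k,\dots,k)$ for every $k$. As $k\to\infty$, a subsequence of these solutions converges to a pair with $\mu(A)=\diag(1,1,1,0,\dots,0)$. Both matrices vanish outside the leading $3\times3$ block, on which $A_ax=v_a\times x$ for some $v_a\in\R^3$. They both map a plane containing $v_1,v_2$ into its normal line in $\R^3$. Lemma \ref{trace} then gives $2\leq1$, a contradiction.
\end{proof}

\begin{remark}
Along one trajectory of \eqref{flow} the ordered eigenbasis can be kept fixed, and the three matrices above are then continuous in $t$. So our lower bounds concern one equation that serves all initial points. They remain valid for continuous time-dependent coefficients, as one sees by setting $t=0$.
\end{remark}

\section{Smooth realizations with few Brownian motions}

In the previous section, a common zero block of the matrices $A_a$ forced an inequality between partial traces. We now prove a converse. If the zero blocks of a single tuple $B$ are strictly compatible with $\alpha(\Omega_\kappa)$, then a smooth solution of \eqref{sos} can be found inside the $GL(n)$-orbit of $B$.

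\subsection{Construction}

\begin{definition}
A tuple $B\in\so^m$ \emph{admits} the type $(u,r,d)$ if there are subspaces $U\subset V\subset\R^n$, of dimensions $u$ and $u+r$, such that
\[
x^*B_ay=0\qquad\text{for all }x\in U,\ y\in V\text{ and all }a.
\]
Let $\CB$ be the set of $C\in\pdef$ with the following property: for every type $(u,r,d)$ admitted by $B$, and all mutually orthogonal subspaces $U,D$ of dimensions $u,d$,
\[
\tr_UC<\tr_DC.
\]
\end{definition}

The tuples $B$ and $g\cdot B$ admit the same types. The set $\CB$ is convex, open and invariant under orthogonal conjugation. By Ky Fan's principle, the condition for a given type says that the sum of the $u$ largest eigenvalues of $C$ is less than the sum of the $d$ smallest.

\begin{proposition}\label{scaling}
If $\CB$ is nonempty, there is a smooth map $g:\CB\to GL(n)$ such that $\mu(g(C)\cdot B)=C$ for all $C\in\CB$.
\end{proposition}

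\begin{proof}
Let $f(g)=\mu(g\cdot B)$, and let $\mathcal G=f^{-1}(\CB)$, an open subset of $GL(n)$.

\textbf{Step 1: $\mathcal G$ is nonempty.} We minimize the norm along an orbit, following Kempf and Ness \cite{KN}. Since $\CB\neq\emptyset$, every type admitted by $B$ has $u<d$. Hence $cI\in\CB$ for all $c>0$. It also follows that $B$ admits none of the types $(i,n-2i,i)$ with $1\leq i\leq n/2$.

So for each such $i$ and each $Q'\in O(n)$, some matrix of the tuple $Q'\cdot B$ has a nonzero entry in its leading $i\times(n-i)$ block. By compactness, this entry can be taken of modulus at least $\varepsilon$, with $\varepsilon>0$ independent of $i$ and $Q'$. If $g=Q\diag(s_1,\dots,s_n)Q'$ is a singular value decomposition with $s_1\geq\dots\geq s_n$, we get
\[
|g\cdot B|\geq\varepsilon s_is_{n-i}.
\]
By symmetry this holds for all $1\leq i\leq n-1$. For $\det g=1$, the product of these inequalities is
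\[
|g\cdot B|^{n-1}\geq\varepsilon^{n-1}s_n^{-2}.
\]
On a sublevel set of $|g\cdot B|$ in $SL(n)$, therefore, $s_n$ is bounded below, and then $s_1$ is bounded above. So a minimizer $g$ exists.

Put $A=g\cdot B\neq0$. For every traceless symmetric $\xi$,
\[
0=\frac d{dt}\Big|_{t=0}|e^{t\xi}\cdot A|^2=4\tr(\xi\mu(A)).
\]
Thus $\mu(A)$ is a positive multiple of $I$, and $g\in\mathcal G$.

\textbf{Step 2: $f$ is a submersion on $\mathcal G$.} Let $g\in\mathcal G$, $A=g\cdot B$ and $C=\mu(A)$. For symmetric $\xi$ write $\dot A_a=\xi A_a+A_a\xi$ and
\[
T\xi=\frac d{dt}\Big|_{t=0}f(e^{t\xi}g)=\sum_a(\dot A_aA_a^*+A_a\dot A_a^*).
\]
The skew-symmetric part of $\xi A_a$ is $\dot A_a/2$, so
\[
\tr(\xi\,T\xi)=2\sum_a\tr\big(\dot A_a(\xi A_a)^*\big)=\sum_a|\dot A_a|^2.
\]

Suppose $T\xi=0$ with $\xi\neq0$. Then $\xi$ anticommutes with each $A_a$. Take an eigenvalue $s\neq0$ of $\xi$, and let $U=\ker(\xi-s)$ and $D=\ker(\xi+s)$. These are orthogonal subspaces, of dimensions $u\geq1$ and $d\geq0$. We have $A_aU\subset D$, so the pair $U\subset D^\perp$ shows that $A$, and hence $B$, admits $(u,n-u-d,d)$. We also have $A_aD\subset U$, so $\tr_DC\leq\tr_UC$ by Lemma \ref{trace}. This contradicts $C\in\CB$. Therefore $T$ is an injective, and so a surjective, endomorphism of the symmetric matrices.

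\textbf{Step 3: $f:\mathcal G\to\CB$ is proper.} Suppose $f(g_p)\to C\in\CB$ as $p\to\infty$. It suffices to find a subsequence of $(g_p)$ that converges in $GL(n)$. Write
\[
g_p=Q_p\diag(s^{(p)})Q'_p,\qquad B^{(p)}=Q'_p\cdot B,\qquad A^{(p)}=\diag(s^{(p)})\cdot B^{(p)},
\]
with $Q_p,Q'_p\in O(n)$ and $s_i^{(p)}>0$. Then
\begin{equation}\label{entries}
(A^{(p)}_a)_{ij}=s^{(p)}_is^{(p)}_j(B^{(p)}_a)_{ij},
\end{equation}
and $|A^{(p)}|^2=\tr f(g_p)$ is bounded. Pass to a subsequence along which
\[
Q_p\to Q,\qquad Q'_p\to Q',\qquad A^{(p)}\to A,\qquad s_i^{(p)}\to s_i\in[0,\infty].
\]
Then $C':=\mu(A)=Q^*CQ$ lies in $\CB$. Partition the indices into
\[
U=\{i\mid s_i=\infty\},\qquad Z=\{i\mid 0<s_i<\infty\},\qquad D=\{i\mid s_i=0\}.
\]

For $j\in D$ and $i\in Z\cup D$, the product $s_i^{(p)}s_j^{(p)}$ tends to $0$, so $(A_a)_{ij}=0$ by \eqref{entries}. Thus $A_aD\subset U$, and Lemma \ref{trace} gives
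\begin{equation}\label{wrong way}
\tr_DC'\leq\tr_UC'.
\end{equation}
For $i\in U$ and $j\in U\cup Z$, the product tends to $\infty$, so every matrix of $Q'\cdot B$ has $(i,j)$ entry zero. If $U$ were nonempty, $B$ would therefore admit the type given by the sizes of $U,Z,D$, and \eqref{wrong way} would contradict $C'\in\CB$. So $U$ is empty. As $C'$ is positive definite, \eqref{wrong way} then forces $D$ to be empty. The subsequence thus converges in $GL(n)$.

\textbf{Conclusion.} By the three steps, $f(\mathcal G)$ is nonempty, open and closed in the convex set $\CB$. Hence $f:\mathcal G\to\CB$ is a proper surjective submersion. By Ehresmann's theorem it has a smooth section.
\end{proof}

It remains to choose $B$ so that $\CB$ contains $\alpha(\Omega_\kappa)$.

\begin{definition}
Let $1<\kappa\leq\infty$. A type is \emph{$\kappa$-critical} if $\Delta_k(u,r,d)\geq0$ for some $k\in(1,\kappa)$.
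\end{definition}

Every tuple admits the type $(1,0,n-1)$. This type is never critical, because $n\geq3$.

\begin{corollary}\label{criterion}
If some $B\in\so^m$ admits no $\kappa$-critical type, then there is a smooth $m$-noise realization over $\Omega_\kappa$.
\end{corollary}

\begin{proof}
A matrix $P\in\Omega_\kappa$ has a positive multiple with spectrum in $[1,k]$ for some $k\in(1,\kappa)$. Every type admitted by $B$ has $\Delta_k<0$. Since $\alpha$ is homogeneous, Lemma \ref{two level} (2) gives $\alpha(P)\in\CB$. Now apply Lemma \ref{reduction} to $A(P)=g(\alpha(P))\cdot B$.
\end{proof}

\subsection{Realizations on the whole group}

Call $B$ \textit{nonsingular} if, for all linearly independent $x,y$, some $x^*B_ay$ is nonzero. Such a tuple admits only the type $(1,0,n-1)$, so Corollary \ref{criterion} applies with $\kappa=\infty$. The following examples are classical; for the last one see also \cite{Gow}.

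\begin{example}\label{real example}
Take the $2n-3$ matrices
\[
B_a=\sum_{i<j,\ i+j=a}(E_{ij}-E_{ji}),\qquad 3\leq a\leq2n-1.
\]
Every plane has a basis $x,y$ whose first nonzero coordinates are in positions $p<q$, and then $x^*B_{p+q}y=x_py_q\neq0$. A change of basis multiplies this number by a nonzero determinant. So $B$ is nonsingular.
\end{example}

\begin{example}\label{complex example}
Let $n=2l$ and identify $\R^n$ with $\mathbb C^l$. The same formula gives $2l-3$ complex bilinear alternating forms, which vanish simultaneously only on pairs that are dependent over $\mathbb C$. Take their real and imaginary parts, together with $\operatorname{Im}\sum_i\bar x_iy_i$. The last form is nonzero if $x\neq0$ and $y=cx$ with $c\notin\R$. This is a nonsingular tuple of $2(2l-3)+1=2n-5$ real forms.
\end{example}

\begin{example}\label{octonion example}
Let $B_1,\dots,B_7\in\mathfrak{so}(8)$ be left multiplication by the imaginary octonion units. For $y\neq0$, the vectors $B_1y,\dots,B_7y$ span $y^\perp$. So this tuple is nonsingular, and so is the restriction of the forms to $\R^7$.
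\end{example}

\begin{proof}[Proof of Theorem \ref{main global} (2) and (3)]
Part (2) follows from Corollary \ref{criterion} and Examples \ref{real example} and \ref{complex example}. For $n=2^j+1$ and for $n=2^j+2$, part (2) gives $2^{j+1}-1$ noises, which matches the first lower bound in (1). This covers all $n\leq10$ except $7$ and $8$, and Example \ref{octonion example} settles these two.
\end{proof}

\begin{proof}[Proof of Corollary \ref{control}]
The fields $\sigma_a$ satisfy \eqref{realization} for $J$ if and only if the fields
\[
\sigma_a^R(X)=R^{-1/2}\sigma_a(R^{1/2}X)
\]
satisfy it for $J^R$. Apply Theorem \ref{main global} with $\kappa=\infty$.
\end{proof}

\subsection{Realizations for bounded condition number}

For finite $\kappa$ we take $B$ generic. The next dimension count is of the kind used for common isotropic subspaces in \cite{BGH}. For a type other than $(1,0,n-1)$, put
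\begin{equation}\label{theta}
\theta(u,r,d)=\frac{ur+(u+r)d}{\binom u2+ur}.
\end{equation}

\begin{lemma}\label{generic}
Let $\theta_\kappa$ be the maximum of $\theta$ over the $\kappa$-critical types. There is a smooth realization over $\Omega_\kappa$ with $\lfloor\theta_\kappa\rfloor+1$ noises.
\end{lemma}

\begin{proof}
Let $m=\lfloor\theta_\kappa\rfloor+1$ and fix a critical type. The flags $U\subset V$ of dimensions $u$ and $u+r$ form a manifold of dimension $ur+(u+r)d$. For a fixed flag, the tuples vanishing on $U\times V$ form a linear subspace of $\so^m$ of codimension $m\big(\binom u2+ur\big)$. These subspaces form a vector bundle over the flag manifold. Since $m>\theta$, its total space has smaller dimension than $\so^m$. Hence the tuples admitting this type have measure zero. There are finitely many types, so Corollary \ref{criterion} applies to almost every $B$.
\end{proof}

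\begin{proof}[Proof of the upper bound in Theorem \ref{main kappa} (1)]
Write $\varphi=\varphi(n,\kappa)$. By Lemma \ref{generic}, it suffices to show that every $\kappa$-critical type satisfies
\begin{equation}\label{goal}
\theta\leq\varphi+33+\frac{14\kappa}N.
\end{equation}
For such a type put
\[
\ell=u+r-1=N-d\geq1,\qquad y=\frac du,\qquad z=\frac y\ell.
\]
Note that $u\leq\ell+1$. From \eqref{theta},
\begin{equation}\label{theta bound}
\theta\leq1+y+\frac{(u+1)y}{2r+u-1}\leq1+y+(u+1)z.
\end{equation}
Multiplying $\Delta_k\geq0$ by $2(k+1)$ and using $k<\kappa$ gives $(\kappa+1)u\ell\geq d(2r+d-1)$. We use this in the two forms
\begin{equation}\label{critical}
\kappa+1\geq z(N+r-u)=2y+z(uy-2u+1).
\end{equation}

If $y<8$, then $u+1\leq3\ell$ and \eqref{theta bound} give $\theta\leq1+4y<33$, which proves \eqref{goal}. So assume $y\geq8$. Then $N\geq8$ and $u\leq N/8$, and \eqref{critical} gives
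\begin{equation}\label{z bound}
z\leq\frac{8(\kappa+1)}{7N}.
\end{equation}

\textit{Case $\ell\leq5$.} By \eqref{theta bound}, $\theta\leq1+(\ell+u+1)z\leq1+12z$.

\textit{Case $\ell\geq6$.} Let $s=(u-1)/\ell\in[0,1]$ and
\[
x=y+(u-1)z=(1+s)y.
\]
Then $8\leq x\leq uy=d$, so $N-x\geq\ell$. Also $(1+s)^2\leq1+3s\leq1+(u-1)/2$. For the function \eqref{h} we obtain
\begin{align*}
h(x-1)&\leq2(x-1)+\frac{x(x-1)}\ell\\
&\leq2y-2+z\big(2(u-1)+(1+s)^2y-1\big)\\
&\leq2y-2+z\big(2(u-1)+y+\tfrac12(u-1)y-1\big)\\
&\leq2y-2+z(uy-2u+1).
\end{align*}
The last step is the inequality $4(u-1)\leq\frac12(u-1)y$, which holds as $y\geq8$. By \eqref{critical}, $h(x-1)<\kappa=h(\varphi)$. Hence $x<\varphi+1$, and \eqref{theta bound} gives $\theta\leq1+x+2z<\varphi+2+2z$.

In both cases, \eqref{z bound} and $N\geq8$ yield
\[
\theta\leq\varphi+2+12z\leq\varphi+2+\frac{14(\kappa+1)}N\leq\varphi+4+\frac{14\kappa}N.
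\]
This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main kappa} (2)]
Let $K=\binom{n-2}2$ and $1<k<\kappa\leq K$; in particular $n\geq5$. Then
\begin{align*}
\Delta_k(2,0,n-2)&=1-\frac Kk<0,\\
\Delta_k(1,1,n-2)&<\frac12-\frac Kk<0,\\
\Delta_k(1,2,n-3)&\leq1-\frac{2(n-3)+\binom{n-3}2}{k+1}=1-\frac{K+n-3}{k+1}<0.
\end{align*}
So a critical type either has $u+r=3$ and $u\geq2$, or has $u+r\geq4$.

In the first case the denominator in \eqref{theta} is $3$, and $\theta\leq1+d=n-2$. In the second case the denominator is at least $u+r-1$, and
\[
\theta\leq1+\frac{u+r}{u+r-1}\,d\leq1+\frac43(n-4).
\]
In both cases $\theta+1<4n/3$, and Lemma \ref{generic} completes the proof.
\end{proof}

\end{document}
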